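# Kinetic shock profiles and jump conditions for a non-conservative density–headway traffic model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The third order traffic model of Chiarello, Piccoli and Tosin contains a non-conservative product, so it does not determine its own shocks. We ask which shocks are selected by the Enskog-type equation from which it is derived. We assume a concave speed function $V$ and a reaction time $\gamma$ with $\gamma V'<1$, and we consider travelling waves slower than the vehicles, with headways in a compact set. First, we prove an H-theorem for these waves and deduce the Lax inequalities. Next, we construct a shock profile for every upstream headway and all densities $0<\rho_-<\rho_+\le 4/\gamma$. The constant $4$ cannot be increased. Finally, we consider $K=he^{\gamma\rho/2}$, where $h$ is the mean headway. Smooth flows transport $K$, but it drops across every compressive profile with $\gamma(\rho_+-\rho_-)$ small and end states in a fixed compact set. We compute the drop for weak shocks and conclude that, in the region $\gamma\rho<4$, no conservative form of the model reproduces the kinetic shocks.

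## 1 Introduction

The tail of a queue is a shock wave, and a macroscopic traffic model needs jump conditions to predict its motion. When the model comes from a kinetic equation, these conditions can be read off the travelling waves of that equation.

Enskog-type equations, in which a vehicle interacts with another one some distance ahead, are an established route to high order traffic models [13, 17]. In [7] the distance is fixed, and the resulting density–headway system is written in conservative form. In [9] it is drawn from a prescribed kernel. Chiarello, Piccoli and Tosin [8] let the distance be the headway of the follower, which is the very variable modified by the interaction. Without driver-assist control, they obtain a third order system. For a constant Lagrangian marker it reads

$$\partial_t\rho+\partial_x(\rho V(h))=0,\qquad \partial_t(\rho h)+\partial_x(\rho hV(h))=\frac\gamma2\rho^2h\,\partial_xV(h).\tag{1}$$

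They note that one characteristic field carries shocks, but the right-hand side of (1) is undefined at a discontinuity. There is an obvious candidate for the missing condition, since smooth solutions satisfy

$$\partial_tK+V(h)\partial_xK=0,\qquad K:=he^{\gamma\rho/2}.\tag{2}$$

Conserving $\rho K$, in the manner of Aw and Rascle [1], would make $K$ continuous across shocks. In this paper we show that the Enskog-type equation selects a different condition.

Kinetic shock profiles of small amplitude have been constructed for the Boltzmann equation [5, 14, 18]. Large ones have been constructed for BGK models of scalar conservation laws [11, 15], and travelling waves of scalar non-local traffic models are studied in [19]. Defining non-conservative shocks through travelling waves is the approach of [3, 12]. We know of no earlier result on the shock profiles of the equation of [8]. Under Assumption 2.1, and for the waves defined in Section 2.2, our contributions are the following.

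i) Unlike [5, 14, 18], we need no smallness for existence: all densities $0<\rho_-<\rho_+\le4/\gamma$ are allowed (Theorem 4.1).

ii) Unlike [11, 15, 19], we have no complete set of Rankine–Hugoniot relations. The downstream headway is an unknown, and the Lax inequalities are a conclusion (Theorem 3.1).

iii) Unlike [6, 16], where hysteresis or capacity drop is built into the model, we derive a loss of capacity from the interactions. We prove it when $\gamma(\rho_+-\rho_-)$ is small, for end states in a compact set (Theorem 5.1). It rules out every conservative form of (1) in the region $\gamma\rho<4$ (Corollary 5.4).

The main tool is an H-theorem. It starts from the level-by-level entropy inequalities of monotone schemes [10] and uses an exponential weight, as is customary for equations with quadratic gradient terms [4]. The new step is to measure the entropy flux of the headway level $k$ over a stretch of road of length exactly $k$. A one-sided bound, which follows from positivity alone, then controls both braking and acceleration. For existence we truncate the road and fix a free parameter by a normalisation, following [2].

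Section 2 introduces the travelling wave problem, and Section 3 describes its solutions. Section 4 constructs the profiles. Section 5 derives the jump conditions, and Section 6 lists what remains open.

## 2 Kinetic description of shock waves

### 2.1 Enskog-type equation

The Lagrangian marker of [8] is unchanged by the interactions and takes a single value $w$ in each local Maxwellian used there. We therefore fix $w$ and write $V(s)$ for the speed of a vehicle with headway $s$. The distribution $f(t,x,ds)$ satisfies, for every observable $\phi$,

$$\partial_t\!\int\!\phi\,f+\partial_x\!\int\! V\phi\,f=\frac12\iint\big(\phi(s')-\phi(s)\big)f(t,x+s,ds_*)\,f(t,x,ds),\tag{3}$$

where $s'=s+\gamma(V(s_*)-V(s))$. This is the full Enskog-type equation of [8], before any Taylor expansion in $x$.

**Assumption 2.1.** $V\in C^3(0,\infty)$, $V(0^+)=0$, and $V'>0$, $V''\le0$, $\gamma V'<1$ on $(0,\infty)$.

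This assumption is in force throughout the paper.

*Remark 2.2.* The example of [8], $V(s)=ws/(s_0+s)$ with $w,s_0>0$, satisfies it whenever $\gamma w\le s_0$. This condition is already needed for $s'\ge0$.

The characteristic speeds of (1) are $V(h)$ and $\lambda(\rho,h):=V(h)-\frac\gamma2\rho hV'(h)$. Along a level curve of $K$,

$$\frac{d\lambda}{dh}=\frac\gamma2\rho V'(h)\,\Gamma,\qquad \Gamma(\rho,h):=\frac4{\gamma\rho}-1-\frac{hV''(h)}{V'(h)}.\tag{4}$$

In particular, this field is genuinely nonlinear for $\gamma\rho<4$.

### 2.2 Travelling waves

A *travelling wave* is a solution $f=F_{x-\sigma t}$ of (3) such that $\xi\mapsto F_\xi$ is a weakly continuous family of finite positive measures, supported in an interval $I=[m,M]\subset(0,\infty)$ on which $V>\sigma$. It is a *shock profile* if it is not constant and $F_\xi\to\rho_\pm\delta_{h_\pm}$ as $\xi\to\pm\infty$. It is *compressive* if $\rho_-<\rho_+$. Under the hyperbolic scaling, a shock profile converges to the step joining its end states.

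Taking $\phi=1$ shows that $J:=\int(V-\sigma)\,dF_\xi>0$ is constant. We set

$$\mu_\xi:=\frac{V-\sigma}{J}F_\xi,\qquad z(s):=\frac{\gamma J}{2(V(s)-\sigma)},\qquad a:=-z'=\frac{2z^2V'}{\gamma J},\qquad b(s,s_*):=\frac{2z(s)z(s_*)}{\gamma^2J}.$$

Each $\mu_\xi$ is a probability measure, and $z$, $a$ are positive and decreasing. Let $\langle\cdot\rangle_\xi$ denote the average under $\mu_\xi$, and let $\mathbb E_\xi$, $\mathbb P_\xi$ refer to the law $\mu_\xi(ds)\mu_{\xi+s}(ds_*)$. Then (3) becomes

$$\frac d{d\xi}\langle\phi\rangle_\xi=\mathbb E_\xi\big[b\,(\phi(s')-\phi(s))\big].\tag{5}$$

In integrated form this is an identity between measures, so it holds for bounded Borel $\phi$. Moreover,

$$b\,(s'-s)=z(s)-z(s_*),\qquad s'=s+\theta(s_*-s),\tag{6}$$

where $\theta=\theta(s,s_*)\in[\gamma V'(M),\gamma V'(m)]\subset[\alpha,1-\alpha]$ for some $\alpha>0$.

Fix $B\ge\max b$. By (5), $\xi\mapsto\mu_\xi$ is $2B$-Lipschitz in total variation. Dropping the gain term gives

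$$\mu_{y}\ge e^{-B(y-\xi)}\mu_\xi\qquad\text{for }y\ge\xi.\tag{7}$$

The constant solution $\mu=\delta_h$ has density $\rho=2z(h)/\gamma$ and invariant $K(h):=he^{z(h)}$. With $\beta(h):=ha(h)$ we find

$$\lambda-\sigma=(V-\sigma)(1-\beta),\qquad K'=e^z(1-\beta),\qquad \frac{h\beta'}\beta=1+\frac{hV''}{V'}-\frac{2\beta}z.\tag{8}$$

Thus $\beta'<0$ wherever $\beta\ge1$ and $z<2$. Consequently,

$$\text{if }z(m)\le2,\ h\in(m,M]\text{ and }\beta(h)\ge1,\quad\text{then }\beta>1\text{ on }[m,h).\tag{9}$$

## 3 Structure of the travelling waves

In this section we prove the following result.

**Theorem 3.1.**

(i) *If $V$ is real analytic, or if $\gamma J\le4(V-\sigma)$ on $I$, a non-constant travelling wave is a shock profile.*

(ii) *In every shock profile the headways lie between $h_-$ and $h_+$, and*
$$\lambda(\rho_+,h_+)\le\sigma\le\lambda(\rho_-,h_-).$$

(iii) *Every shock profile with $\gamma\rho_\pm\le4$ is compressive.*

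### 3.1 An H-theorem

Let $\theta_0<1$ and $\Lambda>0$ be upper bounds on $I$ for $\gamma V'$ and $|a'|/a$, respectively. Put $\theta_1:=(1+\theta_0)/2$ and $l_0:=\Lambda^{-1}\log(1/\theta_1)$, and define $N$ by

$$(N-B)\theta_1=N\theta_0+\Lambda+\frac1{l_0}\log\frac1{1-\theta_1}.\tag{10}$$

Then $B<N\le C(\theta_0)(B+\Lambda)$. Given a Lipschitz non-decreasing $\chi\ge0$ on $I$, let $\psi(k):=\chi(k)e^{N(k-m)}$, $G_\xi(k):=\mu_\xi((k,M])$ and

$$\mathcal H_\chi(\xi):=\int_m^M\psi(k)\Big(G_\xi(k)-a(k)\int_\xi^{\xi+k}G_y(k)\,dy\Big)dk.$$

On the constant solution $\delta_h$ this functional equals $H_\chi(h):=\int_m^h\psi(1-\beta)\,dk$. Since $\int_m^M|G_y(k)-\mathbf 1_{k<h}|\,dk=\langle|s-h|\rangle_y$, we have

$$|\mathcal H_\chi(\xi)-H_\chi(h)|\le C\|\chi\|_\infty\sup_{y\in[\xi,\xi+M]}\langle|s-h|\rangle_y.\tag{11}$$

**Lemma 3.2.** *Assume (5) on $[\xi_1,\xi_2]$ and (7) on $[\xi_1,\xi_2+M]$. Let $I'\subset I$ be a possibly empty interval on which $\chi'\ge1$. Then, almost everywhere on $[\xi_1,\xi_2]$,*

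$$\mathcal H_\chi'\le-c_0\,\mathbb E_\xi\big[(s-s_*)^2\mathbf 1_{s,s_*\in I'}\big],\qquad c_0:=\tfrac14a(M)(1-\theta_0).$$

*Proof.* By (5),

$$\mathcal H_\chi'=\mathbb E_\xi\Big[b\int_s^{s'}\psi\Big]-\int_m^M\psi(k)a(k)\big(G_{\xi+k}(k)-G_\xi(k)\big)dk.$$

We write

$$G_{\xi+k}(k)-G_\xi(k)=\big\langle\mathbf 1_{s\le k}\,G_{\xi+k}(k)-\mathbf 1_{s>k}\,(1-G_{\xi+k}(k))\big\rangle_\xi.$$

By (7), $\mu_{\xi+k}\ge e^{-B(k-s)}\mu_{\xi+s}$ if $s\le k$, and the reverse inequality holds if $s>k$. Both have the sign we need, so

$$G_{\xi+k}(k)-G_\xi(k)\ge\mathbb E_\xi\big[e^{-B(k-s)}(\mathbf 1_{s\le k<s_*}-\mathbf 1_{s_*\le k<s})\big].$$

Hence $\mathcal H_\chi'\le-\mathbb E_\xi[D]$, where

$$D:=\int_s^{s_*}\psi(k)a(k)e^{-B(k-s)}dk-b\int_s^{s'}\psi(k)\,dk.$$

Let $l:=s_*-s\neq0$ and let $\bar a$ be the mean of $a$ between $s$ and $s_*$. By (6), $b\theta=\bar a$.

Suppose first that $l\le l_0$. In the first integral substitute $z(k)=z(s)+\tau(z(s_*)-z(s))$. Then $k=s+\vartheta\tau l$, where $\vartheta$ is $\bar a$ divided by the mean of $a$ between $s$ and $k$. If $l<0$, then $\vartheta\ge1$ because $a$ decreases. If $0<l\le l_0$, then $\vartheta\ge e^{-\Lambda l}\ge\theta_1$. In both cases $(N-B)\vartheta\ge N\theta$. Using also $s+\theta\tau l\ge m$, we get

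$$\begin{aligned}D&=\bar a\,l\,e^{N(s-m)}\int_0^1\Big(\chi(s+\vartheta\tau l)e^{(N-B)\vartheta\tau l}-\chi(s+\theta\tau l)e^{N\theta\tau l}\Big)d\tau\\&\ge\bar a\,l\int_0^1\big(\chi(s+\theta_1\tau l)-\chi(s+\theta_0\tau l)\big)d\tau.\end{aligned}$$

Suppose now that $l>l_0$. The subtracted term in $D$ is at most $a(s)\,l\,\psi(s+\theta_0l)$. The first integral, restricted to $[s+\theta_1l,s_*]$, is at least

$$(1-\theta_1)\,l\,a(s)e^{-\Lambda l}\chi(s+\theta_1l)\,e^{N(s-m)+(N-B)\theta_1l}.$$

By (10), $D\ge a(s)\,l\,\big(\chi(s+\theta_1l)-\chi(s+\theta_0l)\big)$.

In all cases $D\ge0$, and $D\ge c_0l^2$ if $s,s_*\in I'$. ∎

For $\chi(k)=k-m$ we simply write $\mathcal H$ and $H$. Then

$$\mathcal H'\le-c_0\mathcal D,\qquad\mathcal D(\xi):=\mathbb E_\xi[(s-s_*)^2].\tag{12}$$

### 3.2 An almost conserved quantity

Let $S(\xi):=\langle s\rangle_\xi$, $Z(\xi):=\langle z\rangle_\xi=\frac\gamma2\rho(\xi)$ and $\Delta_sZ(\xi):=Z(\xi+s)-Z(\xi)$. By (5) and (6),

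$$S'=-\langle\Delta_sZ\rangle_\xi.\tag{13}$$

For a fixed interaction distance, (13) would integrate to a Rankine–Hugoniot relation. Here we replace that relation by an estimate on

$$\Phi(\xi):=\Big\langle\int_\xi^{\xi+s}e^{Z(y)}dy\Big\rangle_\xi,$$

which equals $K(h)$ on the constant solution $\delta_h$. Put

$$j(\xi):=\mathbb E_\xi|s-s_*|,\qquad j_1(\xi):=j(\xi)+\int_\xi^{\xi+M}j,\qquad j_2(\xi):=\int_{\xi+m}^{\xi+M}j.$$

By (6), $|S'|+|Z'|\le Cj$. Thus $S$ and $Z$ oscillate by at most $Cj_1$ on $[\xi,\xi+M]$, and by at most $Cj_2$ on $[\xi+m,\xi+M]$. Since $S(\xi+s)$ is the mean of $s_*$ given $s$, it follows that

$$\langle|s-S|\rangle_\xi\le Cj_1,\qquad\langle(s-S)^2\rangle_\xi\le2\mathcal D+Cj_1^2,\qquad|\Phi-K(S)|\le Cj_1.\tag{14}$$

Differentiating $\Phi$ gives

$$\Phi'=\langle e^{Z(\xi+s)}\rangle_\xi-e^{Z(\xi)}+\mathbb E_\xi\Big[b\int_{\xi+s}^{\xi+s'}e^{Z(y)}dy\Big].$$

Replacing $Z(y)$ by $Z(\xi+s)$ in the last term costs $O(jj_2)$. By (6), that term then becomes

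$$\big\langle(z(s)-Z(\xi))e^{Z(\xi+s)}\big\rangle_\xi-\big\langle\Delta_sZ\,e^{Z(\xi+s)}\big\rangle_\xi.$$

The first average is $O(j_1j_2)$, because $z(s)-Z(\xi)$ has mean zero. Therefore

$$\Phi'=-\big\langle e^{Z(\xi+s)}\big(e^{-\Delta_sZ}-1+\Delta_sZ\big)\big\rangle_\xi+O(j_1j_2),\qquad|\Phi'|\le Cj_1^2.\tag{15}$$

The constants in (14) and (15) depend only on upper bounds for $M$, $z$ and $a$.

**Lemma 3.3.** *Let $h\in I$. If (5) holds and $\langle|s-h|\rangle_\xi\le\eta$ on $[\xi_1,\xi_2+2M]$, then $|\Phi(\xi_2)-\Phi(\xi_1)|\le C\eta^{3/2}$, with $C$ independent of $h,\eta,\xi_1,\xi_2$.*

*Proof.* Let $I':=I\cap[h-\sqrt\eta,h+\sqrt\eta]$. For $\xi\in[\xi_1,\xi_2+M]$, the probability that $s$ or $s_*$ lies outside $I'$ is at most $2\sqrt\eta$. By the Cauchy–Schwarz inequality,

$$j^2\le2\,\mathbb E_\xi\big[(s-s_*)^2\mathbf 1_{s,s_*\in I'}\big]+4\sqrt\eta\,\mathcal D.$$

Integrate over $[\xi_1,\xi_2+M]$. The first term contributes at most $C\eta^{3/2}$, by (11) and Lemma 3.2 with $\chi=\min\{(k-h+\sqrt\eta)^+,2\sqrt\eta\}$. So does the second, by (11) and (12). Finally, $\int_{\xi_1}^{\xi_2}|\Phi'|\le C\int_{\xi_1}^{\xi_2+M}j^2$ by (15). ∎

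### 3.3 End states

In view of Section 4, we call *complete* a solution of (5) defined either on $\mathbb R$, or on a half-line $[\xi_0,\infty)$ with $\mu_{\xi_0}=\delta_M$. It *has end states* if it converges to a Dirac mass $\delta_{h_\pm}$ at each infinite end. On a half-line we put $h_-:=M$.

**Lemma 3.4.** *If $V$ is real analytic or $z(m)\le2$, every complete solution has end states.*

*Proof.* Since $\mathcal H$ is bounded, $\mathcal D$ is integrable by (12). It is also Lipschitz, so $\mathcal D$ and $j_1$ vanish at infinity. By (11) and (14), so does $\mathcal H-H(S)$. As $\mathcal H$ is monotone, the limit points of $S$ at either end form an interval on which $H$ is constant.

If this interval were not a point, we would have $\beta\equiv1$ on it. For $z(m)\le2$ this contradicts (9). For analytic $V$ it gives $(V(s)-\sigma)(c-\log s)=\gamma J/2$ for some $c$ and all $s>0$, which fails at $s=e^c$. Hence $S$ converges, and (14) concludes the proof. ∎

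For a Borel set $A$, (5) gives $\frac d{d\xi}\mu_\xi(A)\le B\,\mathbb P_\xi(s'\in A)-(\min b)\mu_\xi(A)$. Thus a complete solution satisfies

$$\mu_\xi(A)\le C\sup_{y\le\xi}\mathbb P_y(s'\in A),\tag{16}$$

provided $M\notin A$ in the half-line case.

**Lemma 3.5.** *A complete solution with end states is supported between $h_-$ and $h_+$. In particular, it is constant if $h_-=h_+$.*

*Proof.* Let $m'$ be the infimum of the union of the supports, and suppose $m'<\min h_\pm$. Then $g(x):=\sup_\xi\mu_\xi([m',m'+x])$ is positive for $x>0$.

Since $s'=m'$ forces $s=m'$, the mass $\mu_\xi(\{m'\})$ is non-increasing, hence zero. For small $x$, the functions $\xi\mapsto\mu_\xi([m',m'+x])$ are continuous and vanish at infinity. Dini's theorem gives $g(0^+)=0$.

If $s'\le m'+x$, then one of $s,s_*$ is at most $m'+x$, and both are at most $m'+x/\alpha$. By (16), $g(x)\le2Cg(x)g(x/\alpha)$, which is impossible for small $x$. The upper bound is proved symmetrically on $\mathbb R$ and is trivial on a half-line. ∎

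### 3.4 Lax inequalities

**Lemma 3.6.** *A non-constant complete solution with end states satisfies $\beta(h_+)\ge1$. If it is defined on $\mathbb R$, it also satisfies $\beta(h_-)\le1$.*

*Proof.* By Lemma 3.5 we may take $\{m,M\}=\{h_-,h_+\}$.

*The state $M$, on $\mathbb R$.* For $\chi=(k-k_0)^+$, Lemma 3.2 gives $H_\chi(h_-)\ge H_\chi(h_+)$, and $H_\chi(m)=0$. Letting $k_0\uparrow M$ yields $\beta(M)\le1$ if $M=h_-$, and $\beta(M)\ge1$ if $M=h_+$.

*The state $m$.* Put $d:=S-m$ and $q:=z(m)-Z$, so that $a(M)d\le q\le a(m)d$. Expanding the exponential,

$$e^{-z(m)}\big(\Phi(\xi)-K(m)\big)=d(\xi)-\int_\xi^{\xi+m}q+O\Big(\sup_{[\xi,\xi+M]}d^2\Big).\tag{17}$$

Suppose $m=h_+$, and let $d^*(\xi):=\sup_{y\ge\xi}d(y)$. It tends to zero and is positive by (7). Lemma 3.3 with $\xi_2\to\infty$ and (17) give $d^*\le\beta(m)d^*+C(d^*)^{3/2}$. Hence $\beta(m)\ge1$.

Suppose $m=h_-$, and now let $d^*(\xi):=\sup_{y\le\xi}d(y)$. By (13) and (7), $d'(\xi)\ge c\,d(\xi+m)-a(m)d(\xi)$. Integrating over $[\xi-m/2,\xi]$ and using (7) again,

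$$d(\xi)\ge c\,d(\xi+m/2).\tag{18}$$

So $d>0$ everywhere, and $d^*(\xi+T)\le C_Td^*(\xi)$ for each $T>0$.

Let $g(x,\xi):=\sup_{y\le\xi}\mu_y(\{s>m+x\})$. If $s'>m+x$, then either both $s$ and $s_*$ exceed $m+x/2$, or one of them exceeds $m+(1+\alpha/2)x$. By (16),

$$g(x,\xi)\le Cx^{-2}d^*(\xi)^2+Cg\big((1+\alpha/2)x,\xi+M\big).$$

Since $g=0$ for $x\ge M-m$, finitely many iterations give $g(x,\xi)\le C_xd^*(\xi)^2$. For every $x>0$ we also have

$$0\le a(m)d-q\le C\langle(s-m)^2\rangle_\xi\le Cxd+Cg(x,\xi).$$

Hence $q=a(m)d+o(d^*)$ at $-\infty$. Lemma 3.3 with $\xi_1\to-\infty$ and (17) now yield

$$d(\xi)=a(m)\int_\xi^{\xi+m}d+o(d^*(\xi)).$$

Choose $\xi_i\to-\infty$ with $d(\xi_i)=d^*(\xi_i)$, and set $A_n:=\liminf_i d(\xi_i)^{-1}\int_{\xi_i-nm}^{\xi_i}d$. Integrating the last relation over $[\xi_i-(n+1)m,\xi_i]$ gives $A_{n+1}\ge\beta(m)A_n$. Moreover $A_n\le nm$, and $A_1>0$ by (18) and (7). Therefore $\beta(m)\le1$. ∎

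Theorem 3.1 follows. Part (i) is Lemma 3.4, and part (ii) combines Lemmas 3.5 and 3.6 with (8). For (iii), take $I$ to be the interval between the end states, so that $z(m)\le2$. If $h_-<h_+$, then $\beta(h_+)\ge1$ and (9) give $\beta(h_-)>1$, a contradiction. Hence $h_+<h_-$, that is, $\rho_-<\rho_+$.

## 4 Existence of shock profiles

We now prescribe both densities and the upstream headway, and we look for the downstream headway together with the profile.

**Theorem 4.1.** *Let $h_->0$ and $0<\rho_-<\rho_+\le4/\gamma$. There exist $h_+\in(0,h_-)$ and a shock profile joining $\rho_-\delta_{h_-}$ to $\rho_+\delta_{h_+}$.*

Put $M:=h_-$. For a trial value $m\in(0,M)$ of $h_+$, conservation of mass imposes

$$J=\frac{\rho_-\rho_+}{\rho_+-\rho_-}\big(V(M)-V(m)\big),\qquad\sigma=V(m)-\frac J{\rho_+}.\tag{19}$$

Then $z(M)=\gamma\rho_-/2$, $z(m)=\gamma\rho_+/2\le2$, and

$$\beta(m)=\frac{\gamma\rho_+^2\,mV'(m)}{2J},\qquad\beta(M)=\frac{\gamma\rho_-^2\,MV'(M)}{2J}.\tag{20}$$

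As $m\to0$ we have $mV'(m)\le V(m)\to0$, and as $m\to M$ we have $J\to0$. So we can fix $0<m_0<m_1<M$ such that $\beta(m)<1$ when $m=m_0$, and $\beta(M)>1$ when $m=m_1$. We choose $B$, $N$ and the constant of Lemma 3.3 uniformly for $m\in[m_0,m_1]$.

### 4.1 The problem on a bounded road

Fix $L>0$. To compare different values of $m$, we identify $[m,M]$ with $[0,1]$ affinely. Let $\mathcal X$ be the set of families $(\nu_\xi)_{|\xi|\le L}$ of probability measures that are $2B$-Lipschitz in total variation. It is convex, and compact for uniform convergence in the bounded Lipschitz norm. We extend each $\nu\in\mathcal X$ by

$$\nu_\xi:=e^{-B(\xi-L)}\nu_L+\big(1-e^{-B(\xi-L)}\big)\delta_m,\qquad\xi\ge L.\tag{21}$$

Given $(\nu,m)\in\mathcal X\times[m_0,m_1]$, consider

$$\frac d{d\xi}\langle\phi\rangle_\xi=\Big\langle\int b\,(\phi(s')-\phi(s))\,\nu_{\xi+s}(ds_*)\Big\rangle_\xi,\qquad\mu_{-L}=\delta_M.$$

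This is the forward equation of a jump process with rates at most $B$, so it has a unique solution $\mu\in\mathcal X$. For continuous $\phi$, the inner integral is continuous in $(\xi,s)$ and depends continuously on $(\nu,m)$ in the uniform norm. By compactness and uniqueness, $\mu$ depends continuously on $(\nu,m)$.

Let $X:=(\langle s\rangle_0-m)/(M-m)$, and let $\Pi$ be the projection onto $[m_0,m_1]$. By Schauder's theorem, the map $(\nu,m)\mapsto(\mu,\Pi(m+X-\frac12))$ has a fixed point. It solves (5) on $[-L,L]$, and

$$X<\tfrac12\ \Rightarrow\ m=m_0,\qquad X>\tfrac12\ \Rightarrow\ m=m_1.\tag{22}$$

The extension (21) preserves (7), so $\mathcal H$ is non-increasing on $[-L,L]$. Moreover $G_y=e^{-B(y-L)}G_L$ for $y\ge L$, and $a(k)=\gamma V'(k)\,b(k,k)\le B$. Therefore

$$\mathcal H(\xi)\ge\mathcal H(L)\ge\int_m^M\psi\,G_L\Big(1-\frac aB\Big)dk\ge0\qquad\text{for }|\xi|\le L.\tag{23}$$

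### 4.2 Passage to the whole road

Let $(\mu^n,m^n)$ be a fixed point for $L=n$. Along a subsequence, $m^n\to m$ and $\mu^n\to\mu$ locally uniformly, where $\mu$ solves (5) on $\mathbb R$. It has end states by Lemma 3.4. We must show that no part of the transition from $M$ to $m$ has escaped to infinity.

**Lemma 4.2.** *Each end state $h$ of $\mu$ satisfies $h=M$ or $\beta(h)\ge1$.*

*Proof.* Suppose $h<M$ and $\beta(h)<1$, so that $K'(h)>0$. Take $\eta\in(0,M-h)$ so small that $K'\ge K'(h)/2$ on $I\cap[h-\eta,h+\eta]$.

A diagonal argument gives points $|\xi_n|\le n/2$ such that $\mu^n_{\xi_n+\cdot}\to\delta_h$ locally uniformly. Let $h^n:=\max\{h,m^n\}$, and let $y_n$ be the last point of $[-n,\xi_n]$ at which $\int|s-h^n|\,d\mu^n_y=\eta$. It exists for large $n$ because $\mu^n_{-n}=\delta_M$. Furthermore, $\xi_n-y_n\to\infty$.

A subsequence of $\mu^n_{y_n+\cdot}$ converges to a complete solution. For this solution, $\langle|s-h|\rangle_\xi\le\eta$ when $\xi\ge0$, with equality at $\xi=0$. Its right end state $\tilde h$ is thus within $\eta$ of $h$, so $\beta(\tilde h)<1$. By Lemma 3.6 the solution is constant, and hence $|\tilde h-h|=\eta$.

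Apply Lemma 3.3 to $\mu^n$ between $y_n$ and $\xi_n$, and let $n\to\infty$. We obtain

$$\tfrac12K'(h)\,\eta\le|K(\tilde h)-K(h)|\le C\eta^{3/2},$$

which is false for small $\eta$. ∎

By (23), each end state $h$ of $\mu$ satisfies $H(h)\ge0$. On the other hand, $h>m$ and $\beta(h)\ge1$ would give $H(h)<0$ by (9). So each end state is either $m$, with $\beta(m)\ge1$, or $M$, with $\beta(M)<1$.

If $\mu\equiv\delta_m$, then (22) gives $m=m_0$, contradicting $\beta(m)\ge1$. If $\mu\equiv\delta_M$, then (22) gives $m=m_1$, contradicting $\beta(M)<1$. Hence $\mu$ is not constant, and by Lemma 3.5 its end states are $m$ and $M$. Theorem 3.1(iii) places $M$ upstream. This proves Theorem 4.1.

## 5 Hydrodynamic jump conditions

We now compare the values $K_\pm=h_\pm e^{\gamma\rho_\pm/2}$ on the two sides of a shock. The result applies to every profile in the stated range, however it was constructed.

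**Theorem 5.1.** *Fix $V$, a number $\gamma_0>0$ with $\gamma_0V'<1$, and a compact set $\mathcal C\subset(0,\infty)$. There is $c_1>0$ with the following property. Let $\gamma\le\gamma_0$, and consider a shock profile with $h_-,\rho_\pm\in\mathcal C$, $r:=\rho_+-\rho_->0$ and $\gamma r\le c_1$. Then $K_+<K_-$, and*

$$\log\frac{K_-}{K_+}=\big(1+O(\gamma r)\big)\frac{\gamma^2}{8h_-}\int_{\mathbb R}\big(\rho(\xi+h_-)-\rho(\xi)\big)^2d\xi,\tag{24}$$

$$\log\frac{K_-}{K_+}=\frac{\gamma^2r^3}{24}\left[\frac1{\rho_-}-\frac\gamma4\Big(1+\frac{h_-V''(h_-)}{V'(h_-)}\Big)\right]+O(\gamma^2r^4).\tag{25}$$

*All constants depend only on $V$, $\gamma_0$ and $\mathcal C$.*

The smallness condition covers weak shocks at a fixed reaction time. For a short enough reaction time, it covers all compressive profiles with data in $\mathcal C$.

### 5.1 Drop of the invariant

Take $m=h_+$, $M=h_-$ and $\varepsilon:=M-m$. We first check that the constants of Sections 3.1 and 3.2 used below are uniform.

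The Lax inequalities and (20) give

$$\gamma\rho_-^2MV'(M)\le2J\le\gamma\rho_+^2mV'(m)\le\gamma\rho_+^2V(M),$$

so $J\asymp\gamma$. By (19) and concavity, $\varepsilon\le C\gamma r$. For small $c_1$ we get $m\ge M/2$, and then $\varepsilon\asymp\gamma r$. On $I$ it follows that

$$z\asymp\gamma,\qquad a\asymp1,\qquad b+|a'|+|K''|\le C/\gamma,\qquad|K'''|\le C/\gamma^2.$$

We may take $\theta_0=\gamma_0V'(\frac12\min\mathcal C)$. Then $c_0\asymp1$, $N\le C/\gamma$ and $N\varepsilon\le C$. For $\chi=k-m$, the function $p:=\psi e^{-z}$ therefore satisfies $|p|\le C\varepsilon$ and $|p'|\le C$. Finally, the Lax inequalities provide $k_0\in I$ with $\beta(k_0)=1$, so $|K'|\le Cr$ on $I$.

Set $\mathcal E:=\int_{\mathbb R}\mathcal D>0$ and $\mathcal Q:=\int_{\mathbb R}(\Delta_MZ)^2$. Since $j^2\le\mathcal D$,

$$\mathcal Q+\int j_1^2+\int|\Phi'|\le C\mathcal E,\qquad\int j_2^2\le\varepsilon^2\mathcal E.$$

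By (12) and (8),

$$c_0\mathcal E\le H(M)=\int_m^MpK'\,dk\le C\varepsilon^2r.\tag{26}$$

Substituting $k=S(\xi)$, integrating by parts and using (14), we also have

$$H(M)=-\int p(S)\Phi'+\int p'(S)S'\big(K(S)-\Phi\big)\le C\varepsilon\mathcal E+C\|S'\|_{L^2}\mathcal E^{1/2}.$$

By (13), $S'=-\Delta_MZ+O(j_2)$. Hence $c_0\mathcal E\le C\varepsilon\mathcal E+C(\mathcal Q\mathcal E)^{1/2}$, and $\mathcal E\asymp\mathcal Q$ for small $c_1$.

Now integrate (15) over $\mathbb R$. Since $Z=z(M)+O(\varepsilon)$ and $\Delta_sZ=\Delta_MZ+O(j_2)$,

$$K_--K_+=\tfrac12e^{z(M)}\mathcal Q+O(\varepsilon\mathcal E)=\tfrac12e^{z(M)}\mathcal Q\,\big(1+O(\varepsilon)\big).\tag{27}$$

This is positive for small $c_1$, and it is $O(\varepsilon^2r)$ by (26). Dividing by $K_-=Me^{z(M)}$ gives (24).

### 5.2 Weak shocks

Let $W(\xi):=\int_\xi^{\xi+M}Z$. Split $\Phi-K(S)$ as $(\Phi-Se^Z)+S(e^Z-e^{z(S)})$. Taylor's formula, with $|z''|\le C/\gamma$, gives

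$$\Phi-K(S)=e^{z(M)}(W-MZ)+O(\varepsilon j_1)+O\big(\gamma^{-1}\langle(s-S)^2\rangle_\xi\big).$$

We multiply by $-S'=\Delta_MZ+O(j_2)$ and integrate. The main term is computed from the identity

$$\Delta_MZ\,(W-MZ)=\frac M2(\Delta_MZ)^2+\frac12\Big(W^2-M\int_\xi^{\xi+M}Z^2\Big)',$$

whose last bracket vanishes at both ends. The errors are bounded by (14) and $|S'|\le\gamma r/2$. With (27), we obtain

$$-\int S'\big(\Phi-K(S)\big)=M(K_--K_+)+O(r\mathcal E).$$

After an integration by parts, the left-hand side equals

$$\varepsilon K_-+\int(S-m)\Phi'-\int_m^MK=\varepsilon\frac{K_-+K_+}2-\int_m^MK+O(\varepsilon\mathcal E).$$

The error formula for the trapezoidal rule and (26) give, for some $k_1\in I$,

$$M(K_--K_+)=\frac{\varepsilon^3}{12}K''(k_1)+O(\gamma^2r^4).$$

By (8), $K''(k_0)=-e^{z(k_0)}\beta'(k_0)$. Also, $\gamma r/2=\int_m^Ma$ and $a(k_0)=1/k_0$. The bounds on $K'''$ and $a'$ therefore yield

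$$K''=\frac{e^{z(M)}}M\Gamma(\rho_-,h_-)+O(r/\gamma)\ \text{ on }I,\qquad\varepsilon=\frac{M\gamma r}2\big(1+O(r)\big).\tag{28}$$

Thus $(K_--K_+)/K_-=\frac1{12}\Gamma(\rho_-,h_-)(\gamma r/2)^3+O(\gamma^2r^4)$, which gives (25). This proves Theorem 5.1.

*Remark 5.2 (Capacity drop).* By (2), vehicles in a smooth flow stay on the fundamental diagram $\rho\mapsto\rho V(Ke^{-\gamma\rho/2})$. This diagram and its maximum increase strictly with $K$. Vehicles that cross a shock covered by Theorem 5.1 therefore move to a diagram with lower capacity. A smooth discharge of the queue does not restore the original one.

*Remark 5.3 (Sharpness).* For $V=ws/(s_0+s)$ we have $\Gamma=\frac4{\gamma\rho}-\frac{s_0-h}{s_0+h}$. If $\gamma\rho_->4$ and $h_-$ is small, then $\Gamma(\rho_-,h_-)<0$. For small $r>0$, (25) then contradicts $K_+<K_-$, so no profile exists. The constant $4$ in Theorem 4.1 is thus optimal.

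### 5.3 Conservative forms

Smooth solutions of (1) satisfy infinitely many conservation laws. One might hope that a choice other than $\rho K$ gives the correct shocks. Formula (25) excludes this.

**Corollary 5.4.** *Let $\mathcal O\subset\{0<\gamma\rho<4,\ h>0\}$ be open and connected. Let $\mathcal U,\mathcal F\in C^2(\mathcal O)$ satisfy $\partial_t\mathcal U+\partial_x\mathcal F=0$ along smooth solutions of (1). If $\sigma(\mathcal U_+-\mathcal U_-)=\mathcal F_+-\mathcal F_-$ for all shock profiles with end states in $\mathcal O$, then $\mathcal U$ is an affine function of $\rho$.*

*Proof.* It suffices to argue locally. Put $\tau:=2/(\gamma\rho)$ and $\kappa:=\log K$, so that $\tau=1/(\kappa-\log h)$. Set $u:=\tau\mathcal U$ and $Q:=\mathcal F-V\mathcal U$, and write $du=P\,d\tau+T\,d\kappa$.

Smooth solutions satisfy $(\partial_t+V\partial_x)\tau=\tau\partial_xV$ and $(\partial_t+V\partial_x)\kappa=0$. The conservation law is therefore equivalent to $dQ=-P\,dV$, and in particular $P=P(h)$. In the coordinates $(h,\kappa)$, the closedness of $du$ reads

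$$\partial_hT=P'(h)\,\tau^2.\tag{29}$$

Join the end states of a profile by the path $h=s$, $\tau=1/z(s)$, $s\in[m,M]$. Along it $dV=\frac{\gamma J}2d\tau$, so

$$d(\mathcal F-\sigma\mathcal U)=d\Big(\frac{\gamma J}2u+Q\Big)=\frac{\gamma J}2\,T\,d\kappa.$$

The jump condition thus becomes

$$0=\int_m^MT\,d\kappa=T(M)\big(\kappa(M)-\kappa(m)\big)-\int_m^M\frac{dT}{ds}\big(\kappa(s)-\kappa(m)\big)ds.$$

Fix $(\rho_-,h_-)=(\rho,h)\in\mathcal O$ and let $r\to0$. Profiles exist by Theorem 4.1. By (25) and (28),

$$\kappa(M)-\kappa(m)\sim\frac{\Gamma\varepsilon^3}{12h^3},\qquad\kappa'=O(\varepsilon),\qquad\kappa''\to\frac\Gamma{h^2}.$$

Hence $\int_m^M(\kappa-\kappa(m))\,ds\sim-\Gamma\varepsilon^3/(12h^2)$ and $dT/ds\to\partial_hT$. Since $\Gamma>0$, we obtain $T+h\,\partial_hT=0$, that is, $T=A(\kappa)/h$.

By (29), $A(\kappa)(\kappa-\log h)^2=-h^2P'(h)$. Differentiating in $\kappa$ gives $A'(\kappa)(\kappa-\log h)+2A(\kappa)=0$. Varying $h$ forces $A'=0$ and then $A=0$. Thus $T=0$ and $P$ is constant, so $\mathcal U=u/\tau$ is affine in $\rho$. ∎

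The corollary applies to the third order system of [8] at each fixed value of the marker. In the region $\gamma\rho<4$, a conserved quantity compatible with the kinetic shocks cannot depend on $h$.

## 6 Conclusions

We have studied the shocks that the Enskog-type equation of [8] selects for its hydrodynamic limit, for concave $V$ with $\gamma V'<1$. Profiles slower than the vehicles, with compactly supported headways, obey the Lax inequalities. They exist for every upstream headway and all compressive pairs of densities up to $4/\gamma$. In the regime of Theorem 5.1 they lower the invariant $he^{\gamma\rho/2}$, and with it the capacity of the stream. A numerical scheme based on a conservative form of (1) cannot reproduce all these shocks.

We have not proved that the profile, or the headway $h_+$, is unique, nor that the profiles are stable. The sign of the jump of $K$ outside the regime of Theorem 5.1 also remains open, as does the shock structure in the presence of driver-assist control.

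## References

[1] A. Aw and M. Rascle. Resurrection of "second order" models of traffic flow. *SIAM J. Appl. Math.*, 60:916–938, 2000.

[2] H. Berestycki, B. Nicolaenko, and B. Scheurer. Traveling wave solutions to combustion models and their singular limits. *SIAM J. Math. Anal.*, 16:1207–1242, 1985.

[3] C. Berthon, F. Coquel, and P. G. LeFloch. Why many theories of shock waves are necessary. Kinetic relations for nonconservative systems. arXiv:1006.1102.

[4] L. Boccardo, F. Murat, and J.-P. Puel. Existence of bounded solutions for non linear elliptic unilateral problems. *Ann. Mat. Pura Appl.*, 152:183–196, 1988.

[5] R. E. Caflisch and B. Nicolaenko. Shock profile solutions of the Boltzmann equation. *Comm. Math. Phys.*, 86:161–194, 1982.

[6] A. Corli and H. Fan. A model for traffic flow encoding hysteresis. arXiv:1811.00492.

[7] F. A. Chiarello, S. Göttlich, T. Schillinger, and A. Tosin. Hydrodynamic traffic flow models including random accidents: A kinetic derivation. arXiv:2305.07042.

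[8] F. A. Chiarello, B. Piccoli, and A. Tosin. Multiscale control of generic second order traffic models by driver-assist vehicles. arXiv:2008.07439.

[9] F. A. Chiarello and A. Tosin. Macroscopic limits of non-local kinetic descriptions of vehicular traffic. arXiv:2206.00914.

[10] M. G. Crandall and A. Majda. Monotone difference approximations for scalar conservation laws. *Math. Comp.*, 34:1–21, 1980.

[11] C. M. Cuesta and C. Schmeiser. Kinetic profiles for shock waves of scalar conservation laws. *Bull. Inst. Math. Acad. Sin. (N.S.)*, 2:391–408, 2007.

[12] G. Dal Maso, P. G. LeFloch, and F. Murat. Definition and weak stability of nonconservative products. *J. Math. Pures Appl.*, 74:483–548, 1995.

[13] G. Dimarco and A. Tosin. The Aw-Rascle traffic model: Enskog-type kinetic derivation and generalisations. *J. Stat. Phys.*, 178:178–210, 2020.

[14] R. Duan, Z. Li, and Z. Zhang. Shock profiles for the cutoff Boltzmann equation of a binary gas mixture. arXiv:2608.23056.

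[15] F. Golse. Shock profiles for the Perthame–Tadmor kinetic model. *Comm. Partial Differential Equations*, 23, 1998.

[16] W.-L. Jin, Q.-J. Gan, and J.-P. Lebacque. A kinematic wave theory of capacity drop. arXiv:1310.2660.

[17] A. Klar and R. Wegener. Enskog-like kinetic models for vehicular traffic. *J. Stat. Phys.*, 87:91–114, 1997.

[18] T.-P. Liu and S.-H. Yu. Boltzmann equation: micro-macro decompositions and positivity of shock profiles. *Comm. Math. Phys.*, 246:133–179, 2004.

[19] J. Ridder and W. Shen. Traveling waves for nonlocal models of traffic flow. arXiv:1808.03734.
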